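# Achievable Costs under Partially Shared Model Information for Fully-Actuated Linear Systems with Stochastically-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farokhi and Johansson considered fully-actuated linear systems whose parameters are independent across subsystems and over time. They proved that using local instead of full model information raises the optimal quadratic cost by a factor of at most $1+1/\epsilon^2$, where $\epsilon$ is a lower bound on the actuator gains. For the same systems, with unrestricted subsystem dimensions, we ask how the optimal cost can depend on the design graph, which specifies who is told whose parameters. We give a semidefinite test with one parameter $\beta$. The costs of every plant pass it at $\beta=\frac12\operatorname{arsinh}\epsilon$. Every function that passes it at $\beta=\operatorname{arsinh}\epsilon$ is a limit of the costs of explicitly constructed plants. Neither constant can be improved. We then determine, up to absolute constants, the largest factor by which one family of design graphs can outperform another. If all the graphs have the same out-degrees, this factor is $\Theta(1+1/(\epsilon q)^2)$, where $q$ is the quantum query complexity of distinguishing the two families.

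## 1 Introduction

### 1.1 Motivation

A generator in a power network may keep its current model parameters private, report them to a few other controllers, or publish them. Each arrangement has an optimal closed-loop cost. Farokhi and Johansson [1] compared the two extremes. For fully-actuated subsystems, they bounded the ratio of the two costs by $1+1/\epsilon^2$, whatever the parameter statistics are.

Most decisions about sharing concern the arrangements in between. Can a group of links be valuable although each is nearly useless alone? Can the cost fall abruptly as soon as half of the generators publish, no matter which half? Can every balanced assignment of recipients be much better than every unbalanced one? The bound of [1] limits the total range of the cost and leaves these questions open. To see how far it can be strengthened, we study the set of all functions that occur as optimal costs.

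### 1.2 Related Studies

Control design with limited model information was introduced by Langbort and Delvenne [2], and general design graphs were studied in [3]. These works treat unknown constant parameters and evaluate a design graph on its own worst plant. The stochastic model used here is that of [1]; a related team problem is solved in [4]. Our Lemma 2 is a routine extension of the Riccati equations of [1].

Summers, Li, and Kamgarpour [5] viewed the optimal cost of a static quadratic team as a function of its information links, and gave an example in which this function is not supermodular. Together with [1], this is the closest earlier work. We are not aware of an earlier description of the functions that can occur.

Several tools are borrowed. The test resembles Agler's criterion for interpolation in several variables [6]. Its variational form is of a kind used in the theory of composites [7], and our proof of necessity is guided by Tellegen's theorem for electrical networks. The quantity $W$ in Section 4 is a monotone version of the witness size of span programs [8–10]. The general adversary bound is due to Høyer, Lee, and Špalek [11], and its equivalence to quantum query complexity was proved in [9, 12]. All plants and controllers in this paper are classical.

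### 1.3 Main Contribution

Let $\mathcal C(\epsilon)$ be the closure of the set of cost functions of plants satisfying Assumptions 1 and 2 below, and let $\theta=\operatorname{arsinh}\epsilon$. We define cones $\mathcal T(\beta)$ by semidefinite constraints and prove in Theorems 6 and 7 that

$$\mathcal T(\theta)\subseteq\mathcal C(\epsilon)\subseteq\mathcal T(\theta/2).$$

For any proposed cost function, the test therefore determines the supremum of the compatible values of $\operatorname{arsinh}\epsilon$ within a factor of two. Theorem 14 shows that both constants are optimal for this test. The bound of [1] is one consequence of the right-hand inclusion.

Theorems 10 and 11 extend the performance degradation ratio to families of design graphs and give bounds that match up to absolute constants. Corollary 13 shows that every positive, strictly decreasing function of the design graph is exactly the optimal cost of a plant with sufficiently weak actuators.

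As in [1], no bound is imposed on the subsystem dimensions or on the size of the parameters. Our constructions use both freedoms.

### 1.4 Paper Outline

Section 2 gives the model. Section 3 presents the test and proves the two inclusions. Section 4 compares families of design graphs, Section 5 treats the constants, and Section 6 concludes.

### 1.5 Notation

We write $[N]=\{1,\dots,N\}$, $|x|$ for the Euclidean norm, and $|x|_P^2=x^\top Px$. Positive semidefinite matrices are understood to be symmetric. For vectors $g_G$ indexed by $G$, the matrix $\operatorname{Gram}(g)$ has entries $\langle g_G,g_H\rangle$. For $S\subseteq[N]$, the matrix $\Pi_S$ projects onto the coordinates of the subsystems in $S$. We set $\Pi_i=\Pi_{\{i\}}$ for $i\in[N]$ and $\Pi_0=I$.

## 2 Stochastically-Varying Systems and Design Graphs

Consider $N\ge2$ subsystems with states $x_i(k)\in\mathbb R^{n_i}$ and joint dynamics

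$$x(k+1)=A(k)x(k)+Bu(k),\qquad B=\operatorname{diag}(B_{11},\dots,B_{NN}),\qquad x(0)=x_0 .$$

**Assumption 1.** The block rows $[A_{i1}(k)\ \cdots\ A_{iN}(k)]$, for $i\in[N]$ and $k\ge0$, are mutually independent. They have finite second moments, and their laws do not depend on $k$.

**Assumption 2.** Each $B_{ii}$ is square, with smallest singular value at least $\epsilon>0$.

Such a system, together with $x_0$, is called an *$\epsilon$-plant*. Throughout,

$$\theta=\operatorname{arsinh}\epsilon,\qquad \rho=1+1/\epsilon^2=\coth^2\theta .$$

**Definition 1.** A *design graph* is a tuple $G=(G_1,\dots,G_N)$ with $i\in G_i\subseteq[N]$. A policy is admissible for $G$ if $u_j(k)$ is a measurable function of $x(0),\dots,x(k)$, of $A(0),\dots,A(k-1)$, and of those block rows $i$ of $A(k)$ for which $j\in G_i$. The optimal cost is

$$J(G)=\inf\ \mathbb E\sum_{k=0}^\infty\big(|x(k)|^2+|u(k)|^2\big),$$

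where the infimum is over admissible policies.

Thus $G_i$ lists the controllers that are told the current model of subsystem $i$. We write $G\subseteq H$ if $G_i\subseteq H_i$ for all $i$.

**Remark 1.** The optimal policy found below does not use past parameters. Hence the *local graph* $G_i=\{i\}$ and the *complete graph* $G_i=[N]$ give the two costs compared in [1].

**Definition 2.** Fix a nonempty family $\mathcal F$ of design graphs. The *profile* of a plant is the function $J:\mathcal F\to\mathbb R$. The closure of the set of profiles of $\epsilon$-plants, over all dimensions $n_i$, is denoted by $\mathcal C(\epsilon)$.

**Example 1.** Suppose that the generators in a set $X\subseteq[N]$ publish their parameters and the others keep them private. Then $G_i=[N]$ for $i\in X$, and $G_i=\{i\}$ otherwise. We will find how much the cost can drop when the number of publishers reaches a threshold. ▷

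A *normalized plant* satisfies Assumption 1, has $B=\epsilon I$, and has state cost $|x|_Q^2$ for some $Q\ge I$, not necessarily block diagonal.

**Lemma 1.** *Normalized plants and $\epsilon$-plants have the same set of profiles.*

**Proof.** The block-diagonal change of variables $x'=\epsilon B^{-1}x$ turns an $\epsilon$-plant into a normalized plant with $Q=B^\top B/\epsilon^2\ge I$.

Conversely, given a normalized plant, append to subsystem 1 the state

$$e(k+1)=\sqrt{1+\epsilon^2}\,(Q-I)^{1/2}x(k)+\epsilon u_e(k),\qquad e(0)=0,$$

and use the identity as state weight. The new state affects no other state and carries no new information. The minimum of $|e(k+1)|^2+|u_e(k)|^2$ is $|x(k)|^2_{Q-I}$, so the profile is unchanged. □

Put $A_0=\mathbb EA(k)$, $A_i=\Pi_i(A(k)-A_0)$ for $i\in[N]$, and $G_0=[N]$.

**Lemma 2.** *For a normalized plant, let $P_G(0)=Q$ and*

$$P_G(t+1)=Q+\sum_{i=0}^N\mathbb E\big\{A_i^\top\big(P_G(t)^{-1}+\epsilon^2\Pi_{G_i}\big)^{-1}A_i\big\}.\tag{1}$$

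*Then $P_G(t)$ converges to a fixed point $P_G$ of (1), and $J(G)=x_0^\top P_Gx_0$.*

**Proof.** For $P>0$ and $S\subseteq[N]$, completing the square gives

$$\min_{u=\Pi_Su}\ |u|^2+|w+\epsilon u|_P^2=w^\top(P^{-1}+\epsilon^2\Pi_S)^{-1}w.\tag{2}$$

Fix the past and the current state $x$, and let $u$ be an admissible square-integrable input. Define

$$u^0=\mathbb Eu,\qquad u^i=\mathbb E\{u\mid A_i\}-u^0\quad(i\in[N]),\qquad u'=u-\sum_{i=0}^Nu^i .$$

Independence of the rows gives $u^i=\Pi_{G_i}u^i$ and $\mathbb E\{u'\mid A_i\}=0$. All cross terms therefore vanish, and

$$\mathbb E\big\{|u|^2+|A(k)x+\epsilon u|_P^2\big\}=\sum_{i=0}^N\mathbb E\big\{|u^i|^2+|A_ix+\epsilon u^i|_P^2\big\}+\mathbb E|u'|^2_{I+\epsilon^2P}.$$

This is minimized by taking $u'=0$ and choosing each $u^i$ according to (2). The resulting input is admissible. Hence (1) is the dynamic programming recursion for the finite-horizon problems.

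The matrices $P_G(t)$ increase with $t$. They are bounded because the deadbeat input $-A(k)x(k)/\epsilon$ is admissible. Their limit $P_G$ is a fixed point, and $J(G)\ge x_0^\top P_Gx_0$. The stationary policy that minimizes the expression above with $P=P_G$ costs at most $x_0^\top P_Gx_0$ over every horizon, which gives equality. □

By (1), the direct sum of two plants, formed subsystem by subsystem, has the sum of their profiles. Scaling $x_0$ scales the profile. The profiles thus form a convex cone.

## 3 A Semidefinite Test for Cost Profiles

### 3.1 The Test

A *line* is a family $(y_G,p_G)_{G\in\mathcal F}$ of pairs of vectors in a Euclidean space. For $t\in\mathbb R$, define

$$y_G(t)=y_G\cosh t+p_G\sinh t,\qquad p_G(t)=y_G\sinh t+p_G\cosh t .$$

These are the equations of current and voltage along a resistive transmission line. The *kernel* of the line is the matrix $K(t)$ with entries $K(t)_{GH}=\langle y_G(t),p_H(t)\rangle$. Kernels add under direct sums of lines. Direct expansion gives

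$$K(t)-K(0)=\sinh t\,\big[\operatorname{Gram}(y(t/2))+\operatorname{Gram}(p(t/2))\big],\tag{3}$$

$$K(t)_{GG}=\cosh(2t)\,K(0)_{GG}+\cosh t\,\sinh t\,\big(|y_G|^2+|p_G|^2\big).\tag{4}$$

Let $\mathcal Z_i$ be the space of matrices whose $(G,H)$ entry vanishes whenever $G_i\subseteq H_i$. In particular, these matrices have zero diagonal.

**Definition 3.** Let $\beta>0$. A function $f:\mathcal F\to\mathbb R$ belongs to $\mathcal T(\beta)$ if there are a vector $w$ and lines $(y^i,p^i)$, $0\le i\le N$, with kernels $K^i$, such that

- (T1) $y^0_G(\beta)=w$ and $f(G)=\langle w,p^0_G(\beta)\rangle$ for every $G$;
- (T2) $K^0(0)=\sum_{i=1}^NK^i(\beta)$;
- (T3) $K^i(0)\in\mathcal Z_i$ for every $i\in[N]$.

These conditions are linear in $f$ and in the Gram matrices of the lines. Membership is therefore a semidefinite feasibility problem with $N+1$ blocks of order $2|\mathcal F|$. In this subsection, $c=\cosh\beta$ and $s=\sinh\beta$.

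**Lemma 3.** *The set $\mathcal T(\beta)$ is a closed convex cone, and (T1)–(T3) imply*

$$cs\sum_{i=0}^N\big(|y^i_G|^2+|p^i_G|^2\big)\le f(G).\tag{5}$$

*The cone is unchanged if (T2) only requires $K^0(0)-\sum_{i=1}^NK^i(\beta)$ to be positive semidefinite.*

**Proof.** By (4), (T2), and (T3), we have $K^0(0)_{GG}=cs\sum_{i\ge1}(|y^i_G|^2+|p^i_G|^2)$. Applying (4) to line 0 gives (5). So the Gram matrices stay bounded when $f$ does, which proves closedness. Direct sums and scaling give the cone property.

Finally, a surplus $cs\operatorname{Gram}(g)$ in (T2) is absorbed by appending the line $(g_G,0)$ to line 1. □

The cone has a variational description. Take Euclidean spaces $\mathcal E_0,\dots,\mathcal E_N$, a vector $w\in\mathcal E_0$, and a subspace $\mathcal L\subseteq\mathcal E_0\times\dots\times\mathcal E_N$. For $i\in[N]$, take subspaces $\mathcal V_i(S)\subseteq\mathcal E_i$ that increase with $S$. Let $C_i(S)$ act as $c^{-2}$ on $\mathcal V_i(S)$ and as $s^{-2}$ on its orthogonal complement. Equivalently,

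$$|a|^2_{C_i(S)}=\min_{\eta\in\mathcal V_i(S)}|\eta|^2+s^{-2}|\eta-a|^2 .\tag{6}$$

**Lemma 4.** *The cone $\mathcal T(\beta)$ consists exactly of the functions*

$$f(G)=\min_{(z,a^1,\dots,a^N)\in\mathcal L}\ |z|^2+s^{-2}|z-w|^2+\sum_{i=1}^N|a^i|^2_{C_i(G_i)}.\tag{7}$$

**Proof.** A point $(z_G,a_G)$ determines unique pairs $(y^i_G,p^i_G)$ through

$$\begin{aligned}
&y^0_G=cz_G, &&cy^0_G+sp^0_G=w,\\
&y^i_G\in\mathcal V_i(G_i),\quad p^i_G\perp\mathcal V_i(G_i), &&cy^i_G+sp^i_G=a^i_G\qquad(i\in[N]).
\end{aligned}\tag{8}$$

The gradient of the objective for $H$ at $(z_H,a_H)$ is $\frac2{cs}\big(-cp^0_H,\,p^1_H(\beta),\dots,p^N_H(\beta)\big)$. Its derivative in the direction $(z_G,a_G)$ is therefore

$$\frac2{cs}\Big(\sum_{i=1}^NK^i(\beta)-K^0(0)\Big)_{GH}.\tag{9}$$

If (9) vanishes for $G=H$, the value of the objective is

$$s^{-2}\langle w,w-z_H\rangle=\langle w,p^0_H(\beta)\rangle/(cs).$$

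Given a function (7), let $(z_G,a_G)$ be its minimizers. Then (9) vanishes, which is (T2). If $G_i\subseteq H_i$, then $y^i_G\in\mathcal V_i(H_i)$ is orthogonal to $p^i_H$, which is (T3). Condition (T1) holds for $csf$, so $f\in\mathcal T(\beta)$.

Conversely, let lines satisfy (T1)–(T3) for $f$. Set $z_G=y^0_G/c$ and $a^i_G=y^i_G(\beta)$, and define

$$\mathcal V_i(S)=\operatorname{span}\{y^i_G:G_i\subseteq S\},\qquad \mathcal L=\operatorname{span}\{(z_G,a_G):G\in\mathcal F\}.$$

Then (8) holds by (T1) and (T3). By (T2) and (9), the point $(z_H,a_H)$ minimizes the convex objective for $H$ over $\mathcal L$. The minimum is $f(H)/(cs)$, and rescaling $w$ gives $f$. □

### 3.2 Necessity

We first unfold the Riccati recursion into a forest of lines of length $\theta$. Write $J_T(G)=x_0^\top P_G(T)x_0$.

**Lemma 5.** *For every normalized plant and every $T\ge1$, there is a finite rooted forest with the following properties. Each node $\nu$ carries a line $(y^\nu,p^\nu)$ with kernel $K^\nu$, a type $i(\nu)\in[N]$, and a positive semidefinite matrix $D^\nu$. Moreover:*

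- *(F1) For each root $\nu$, the vector $y^\nu_G(\theta)$ does not depend on $G$, and $\sum_{\nu\text{ root}}K^\nu(\theta)_{GH}=J_T(H)$.*
- *(F2) For each node $\nu$, we have $K^\nu(0)-D^\nu-\sum_{\kappa\text{ child of }\nu}K^\kappa(\theta)\in\mathcal Z_{i(\nu)}$.*

**Proof.** In this proof, $c=\cosh\theta$ and $s=\sinh\theta=\epsilon$. Expand each $A_i$, $0\le i\le N$, in an orthonormal basis of the span of its entries in $L^2$. This gives finitely many deterministic matrices $F_\mu$, with types $i(\mu)\in\{0,\dots,N\}$, such that $F_\mu=\Pi_{i(\mu)}F_\mu$ and

$$P_G(t+1)=Q+\sum_\mu F_\mu^\top\big(P_G(t)^{-1}+\epsilon^2\Pi_{G_{i(\mu)}}\big)^{-1}F_\mu .$$

The nodes are the words of length $1,\dots,T$ in the letters $\mu$. The children of a word are its one-letter extensions, and its type is that of its last letter. Set $z^\emptyset_G=x_0$. For $\nu=\sigma\mu$ of type $i$, define $z^\nu_G$ and $\lambda^\nu_G$ as the unique solution of

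$$\lambda^\nu_G=P_G(T-|\nu|)z^\nu_G,\qquad z^\nu_G+\epsilon^2\Pi_{G_i}\lambda^\nu_G=F_\mu z^\sigma_G .\tag{10}$$

The line at $\nu$ is

$$y^\nu_G=c\,\Pi_iz^\nu_G,\qquad p^\nu_G=s\,\Pi_i(\lambda^\nu_G-z^\nu_G).$$

Applying $\Pi_i$ to (10) shows that $y^\nu_G(\theta)=F_\mu z^\sigma_G$. Also $p^\nu_G(\theta)=cs\,\Pi_i\lambda^\nu_G$. Hence, for every word $\sigma$, including the empty word and the leaves,

$$\sum_{\kappa\text{ child of }\sigma}K^\kappa(\theta)_{GH}=cs\,\big\langle z^\sigma_G,\,(P_H(T-|\sigma|)-Q)z^\sigma_H\big\rangle.\tag{11}$$

Fix a node $\nu$ of type $i$, omit its superscript on vectors, and suppose $G_i\subseteq H_i$. By (10), the vector $(I-\Pi_i)z_G$ is supported on the subsystems in $G_i\setminus\{i\}$. If $i\ge1$, then (10) for $H$ gives $\lambda_H=-z_H/\epsilon^2$ on those subsystems. If $i=0$, the vector is zero. In both cases,

$$\langle(I-\Pi_i)z_G,\lambda_H\rangle=-\epsilon^{-2}\langle z_G,(I-\Pi_i)z_H\rangle.$$

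Since $K^\nu(0)_{GH}=cs\langle\Pi_iz_G,\lambda_H-z_H\rangle$, subtracting (11) gives

$$K^\nu(0)_{GH}-\sum_{\kappa\text{ child of }\nu}K^\kappa(\theta)_{GH}=cs\,\big\langle z_G,\,[Q-\Pi_i+\epsilon^{-2}(I-\Pi_i)]z_H\big\rangle .$$

Use the right-hand side to define $D^\nu_{GH}$ for all $G,H$. This matrix is positive semidefinite because $Q\ge I$, and (F2) follows. At nodes of type 0 the identity holds for all $G,H$, so we may relabel them as type 1.

Finally, add an isolated root of type 1 with $D=0$ and the constant line $(Q^{1/2}x_0,0)$. By (11) for the empty word, the root kernels at $\theta$ now sum to $csJ_T(H)$. Divide all lines by $\sqrt{cs}$ and all $D^\nu$ by $cs$. □

The forest can be arbitrarily deep. The next proof removes the depth by cutting every line at its midpoint and grouping the halves by the type of the node they touch.

**Theorem 6.** *For every $N$, $\mathcal F$, and $\epsilon>0$, we have $\mathcal C(\epsilon)\subseteq\mathcal T(\theta/2)$.*

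**Proof.** Let $\beta=\theta/2$. By Lemmas 1–3, it suffices to show $J_T\in\mathcal T(\beta)$. Take the forest of Lemma 5 and write $D^\nu=\operatorname{Gram}(g^\nu)$. For each node $\nu$, form the direct sum of the lines

$$(y^\nu,p^\nu),\qquad(-g^\nu,g^\nu),\qquad(-y^\kappa(\theta),p^\kappa(\theta))\quad\text{for the children }\kappa\text{ of }\nu .$$

At position $t$, a line of the last kind equals $(-y^\kappa(\theta-t),p^\kappa(\theta-t))$. The direct sum therefore has kernel

$$\widehat K^\nu(t)=K^\nu(t)-e^{-2t}D^\nu-\sum_{\kappa\text{ child of }\nu}K^\kappa(\theta-t).$$

Let line $i$ be the direct sum of these lines over all nodes of type $i$. Then (F2) gives (T3).

Let line 0 be the direct sum of $(y^\nu(\beta),p^\nu(\beta))$ over the roots. Since $2\beta=\theta$, (F1) gives (T1).

Since $\theta-\beta=\beta$, the kernel of every node other than a root cancels in the sum of the $\widehat K^\nu(\beta)$. Thus

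$$\sum_{i=1}^NK^i(\beta)=\sum_\nu\widehat K^\nu(\beta)=K^0(0)-e^{-\theta}\sum_\nu D^\nu .$$

This is the relaxed form of (T2) allowed by Lemma 3. □

### 3.3 Sufficiency

**Theorem 7.** *For every $N$, $\mathcal F$, and $\epsilon>0$, we have $\mathcal T(\theta)\subseteq\mathcal C(\epsilon)$. The approximating plants can be chosen with $B=\epsilon I$ and one random sign per subsystem and time step.*

**Proof.** Take $f$ of the form (7) with $s=\epsilon$. We construct a normalized plant depending on a large number $M$. Lemma 1 then converts it to an $\epsilon$-plant with the stated properties.

*Dynamics.* Let $\alpha_i(k)$ be independent uniform signs. Each state follows the update in the table, plus $\epsilon$ times its own input.

| State | Subsystem | Uncontrolled update |
|---|---|---|
| $\xi\in\mathbb R$ | $1$ | $0$ |
| $z\in\mathcal E_0$ | $1$ | $Mw\,\xi(k)$ |
| $\zeta^i\in\mathcal E_i$, for $i\in[N]$ | $1$ | $0$ |
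| $\eta^i\in\mathcal E_i$, for $i\in[N]$ | $i$ | $M\alpha_i(k)\zeta^i(k)$ |
| $h^i_{Gj}\in\mathcal E_i$, for $i\in[N]$, $G\in\mathcal F$, $j\in G_i$ | $j$ | $0$ |

Initially $\xi=1/M$, and all other states are zero.

*State weight.* Let $\mathcal L_i$ be the subspace of pairs $(\eta,(t_{Gj}))$ satisfying two conditions:

- for each $G$, the vectors $t_{Gj}$, $j\in G_i$, equal a common vector $t_G\in\mathcal V_i(G_i)$;
- $\eta=\sum_Gt_G$.

Set

$$|x|_Q^2=|x|^2+M^2\operatorname{dist}\big((z,M\zeta),\mathcal L\big)^2+M^2\sum_{i=1}^N\operatorname{dist}\big((\eta^i,Mh^i),\mathcal L_i\big)^2 .$$

Fix $H\in\mathcal F$ and $i\in[N]$. Call $t$ *allowed* if $t_{Gj}=0$ whenever $j\notin H_i$. If $(\eta,t)\in\mathcal L_i$ and $t$ is allowed, then $t_G=0$ unless $G_i\subseteq H_i$. Since $\mathcal V_i$ is increasing,

$$\{\eta:(\eta,t)\in\mathcal L_i\text{ for some allowed }t\}=\mathcal V_i(H_i).\tag{12}$$

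*Optimal cost.* By (1), the matrix $P_H$ is block diagonal with respect to the groups $\xi$, $(z,\zeta)$, and $(\eta^i,h^i)$, $i\in[N]$. It agrees with $Q$ on the last $N$ groups. By (2), term $i$ of (1) is the quadratic form $q^M_i(M\zeta^i)$, where

$$q^M_i(a)=\min_{\eta,\ t\text{ allowed}}\ |\eta|^2+\frac{|\eta-a|^2}{\epsilon^2}+\frac{\rho|t|^2}{M^2}+M^2\operatorname{dist}\big((\eta,t),\mathcal L_i\big)^2 .$$

Applying (2) to term 0 gives the optimal cost

$$J^M(H)=\frac1{M^2}+\min_{z,a}\Big\{|z|^2+\frac{|z-w|^2}{\epsilon^2}+\frac{\rho|a|^2}{M^2}+\sum_{i=1}^Nq^M_i(a^i)+M^2\operatorname{dist}\big((z,a),\mathcal L\big)^2\Big\}.$$

*The limit.* Inserting a fixed point of $\mathcal L_i$ and using (6) and (12) gives $\limsup_Mq^M_i(a)\le|a|^2_{C_i(H_i)}$. In particular, the minimizing vectors $\eta$ stay bounded, and the distance term tends to zero. The function

$$\eta\mapsto\min_{t\text{ allowed}}\operatorname{dist}\big((\eta,t),\mathcal L_i\big)$$

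is a seminorm with kernel $\mathcal V_i(H_i)$. Every limit point of the minimizing vectors therefore lies in $\mathcal V_i(H_i)$. By (6), $q^M_i(a)\to|a|^2_{C_i(H_i)}$. As these are quadratic forms, the convergence is uniform on bounded sets.

In the same way, inserting the minimizer of (7) gives $\limsup_MJ^M(H)\le f(H)$. The minimizers $(z,a)$ stay bounded, since the matrices $C_i(H_i)$ are positive definite, and their limit points lie in $\mathcal L$. Hence $J^M(H)\to f(H)$. □

When only one subsystem's recipients vary, the same construction shows that monotonicity and the bound of [1] are the only restrictions.

**Corollary 8.** *Every function that depends only on $G_1$, is nonincreasing in $G_1$, and takes values in $[1,\rho]$ belongs to $\mathcal C(\epsilon)$.*

**Proof.** Let $\mathcal U$ be an upward-closed family of subsets of $[N]$. Take $\mathcal E_1=\mathbb R$, with $\mathcal V_1(S)=\mathbb R$ for $S\in\mathcal U$ and $\mathcal V_1(S)=\{0\}$ otherwise. In the preceding construction, let $\mathcal L$ be the whole space. Start from $\zeta^1=\sqrt{1+\epsilon^2}/M$, with all other states zero.

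The cost tends to $(1+\epsilon^2)C_1(G_1)$. This equals $1$ if $G_1\in\mathcal U$ and $\rho$ otherwise. Convex combinations of these functions give all the functions in the statement. □

## 4 Performance Degradation between Families of Design Graphs

Let $\mathcal G$ and $\mathcal H$ be nonempty families of design graphs, and take $\mathcal F=\mathcal G\cup\mathcal H$. Define

$$r=\sup\ \frac{\min_{H\in\mathcal H}J(H)}{\max_{G\in\mathcal G}J(G)},$$

where the supremum is over $\epsilon$-plants with $x_0\ne0$. It measures by how much every graph in $\mathcal G$ can outperform every graph in $\mathcal H$ on one plant. For the complete graph against the local graph, it is the worst case of the performance degradation ratio of [1].

Taking $A(k)=0$ shows that $r\ge1$. Equality holds if $G\subseteq H$ for some $G\in\mathcal G$ and $H\in\mathcal H$. **In this section we assume that no such pair exists.**

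Consider vectors $\phi_G=(\phi^1_G,\dots,\phi^N_G)$ for $G\in\mathcal G$ and $\psi_H=(\psi^1_H,\dots,\psi^N_H)$ for $H\in\mathcal H$ such that

$$\sum_{i:\,G_i\ne H_i}\langle\phi^i_G,\psi^i_H\rangle=1\qquad\text{for all }G\in\mathcal G,\ H\in\mathcal H.\tag{13}$$

**Definition 4.** The number $\mathrm{Adv}$ is the least value of $\max_G|\phi_G|\cdot\max_H|\psi_H|$ subject to (13). The number $W$ is the least value when we also require $\langle\phi^i_G,\psi^i_H\rangle=0$ whenever $G_i\subseteq H_i$.

Both are values of semidefinite programs that do not involve $\epsilon$. The number $\mathrm{Adv}$ is the general adversary bound of the function separating $\mathcal G$ from $\mathcal H$, with input letters $G_1,\dots,G_N$ [12, Section 3].

We have $1\le\mathrm{Adv}\le W<\infty$. For finiteness, give each pair $(G,H)$ its own coordinate in a block $i$ with $G_i\not\subseteq H_i$, and let only $\phi_G$ and $\psi_H$ have a one there.

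**Lemma 9.** *Let $\beta,t>0$ and $\varrho=\coth^2\beta$. There is $f\in\mathcal T(\beta)$ such that*

$$1\le f(G)\le1+tW\quad(G\in\mathcal G),\qquad \frac{\varrho}{1+W/t}\le f(H)\le\varrho\quad(H\in\mathcal H).$$

**Proof.** Take optimal vectors for $W$, scaled so that $|\phi_G|^2\le W$ and $|\psi_H|^2\le W$. With $c=\cosh\beta$, use (7) with $\mathcal E_0=\mathbb R$, $w=c$, and

$$\mathcal V_i(S)=\operatorname{span}\{\phi^i_G:G\in\mathcal G,\ G_i\subseteq S\},\qquad\mathcal L=\operatorname{span}\{(1,c\sqrt t\,\phi_G):G\in\mathcal G\}.$$

Minimizing first over $a$ and then over $z$ gives

$$f=\frac{1+tg}{1+tg/\varrho},\qquad g(G)=\min_a\ c^2\sum_{i=1}^N|a^i|^2_{C_i(G_i)},$$

where $a$ now ranges over the affine hull of the vectors $\phi_{G'}$, $G'\in\mathcal G$. Thus $f$ is increasing in $g$ and lies in $[1,\varrho]$.

For $G\in\mathcal G$, the choice $a=\phi_G$ gives $g(G)\le W$. For $H\in\mathcal H$, every $a$ in the affine hull satisfies $\langle a,\psi_H\rangle=1$, and $\psi^i_H\perp\mathcal V_i(H_i)$. The component of $a$ orthogonal to $\prod_i\mathcal V_i(H_i)$ therefore has squared norm at least $1/W$. Hence $g(H)\ge\varrho/W$, and the claimed bounds follow. □

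**Theorem 10.** *For every $\epsilon>0$,*

$$\frac{\rho}{(1+W)^2}\le r\le\Big(1+\frac2{\epsilon W}\Big)^2 .$$

*In particular, $r=\Theta\big(1+1/(\epsilon W)^2\big)$, with absolute constants.*

**Proof.** The lower bound follows from Theorem 7 and Lemma 9 with $\beta=\theta$ and $t=1$.

For the upper bound, suppose that a profile, after scaling, satisfies $J\le1$ on $\mathcal G$ and $J\ge r_0>1$ on $\mathcal H$. Take lines for $J$ from Theorem 6, with $\beta=\theta/2$. By (3), the matrix $\sum_{i=0}^N(K^i(\beta)-K^i(0))$ equals $\operatorname{Gram}(e)$ for some vectors $e_G$. Conditions (T1)–(T3) give

$$J(H)=\langle e_G,e_H\rangle+\sum_{i=1}^N\langle y^i_G,p^i_H\rangle,\qquad|e_G|^2=J(G)\qquad(G,H\in\mathcal F).$$

For $G\in\mathcal G$ and $H\in\mathcal H$, define

$$\hat e_G=\bigoplus_{m\ge0}\big(r_0^{-1/4}e_G\big)^{\otimes m},\qquad\hat e_H=\bigoplus_{m\ge0}\big(r_0^{1/4}e_H/J(H)\big)^{\otimes m}.$$

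Their squared norms are at most $(1-r_0^{-1/2})^{-1}$, and their inner product is $(1-\langle e_G,e_H\rangle/J(H))^{-1}$. There are finitely many of them, so they lie in a finite-dimensional space. Consequently,

$$\phi^i_G=y^i_G\otimes\hat e_G,\qquad\psi^i_H=p^i_H\otimes\hat e_H/J(H)$$

are feasible for $W$. Since $\cosh\beta\sinh\beta=\epsilon/2$, inequality (5) yields

$$W\le\frac2\epsilon\cdot\frac{r_0^{-1/2}}{1-r_0^{-1/2}} .$$

This rearranges to $\sqrt{r_0}\le1+2/(\epsilon W)$. The last assertion follows from $r\ge1$ and $W\ge1$. □

The next bound gives the correct leading constant when $W=\mathrm{Adv}$ and $1\ll W\ll1/\epsilon$. For $\mathrm{Adv}=1$, it reduces to the inequality $r\le\rho$ of [1].

**Theorem 11.** *For every $\epsilon>0$,*

$$\sqrt r-\frac1{\sqrt r}\le\frac1{\mathrm{Adv}}\Big(\sqrt\rho-\frac1{\sqrt\rho}\Big).$$

*In particular, $r\le2+\rho/\mathrm{Adv}^2$.*

**Proof.** It suffices to treat $J_T$ and let $T\to\infty$. Suppose that $J_T\le1$ on $\mathcal G$ and $J_T\ge r_0>1$ on $\mathcal H$. Take the forest of Lemma 5 and put

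$$L=\frac1{\cosh\theta\,\sinh\theta}=\sqrt\rho-\frac1{\sqrt\rho}.$$

By (F2), $K^\nu(0)_{GG}\ge\sum_{\kappa\text{ child of }\nu}K^\kappa(\theta)_{GG}$. Induction from the leaves, using (4), shows that all these diagonal entries are nonnegative and that

$$\sum_\nu\big(|y^\nu_G|^2+|p^\nu_G|^2\big)\le LJ_T(G).\tag{14}$$

By (3), the matrix $\Omega^\nu=K^\nu(t)-K^\nu(t)^\top$ does not depend on $t$. Its entries are $\langle y^\nu_G,p^\nu_H\rangle-\langle p^\nu_G,y^\nu_H\rangle$. By (F1), the sum of $\Omega^\nu_{GH}$ over the roots is $J_T(H)-J_T(G)$.

If $G_{i(\nu)}=H_{i(\nu)}$, then (F2) applies to both $(G,H)$ and $(H,G)$. In that case $\Omega^\nu_{GH}$ is the sum of $\Omega^\kappa_{GH}$ over the children of $\nu$. Repeating this substitution expresses $J_T(H)-J_T(G)$ as the sum of $\Omega^\nu_{GH}$ over the nodes $\nu$ such that $G$ and $H$ differ at $i(\nu)$ and agree at the types of all proper ancestors of $\nu$.

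Let $\chi^\nu_G$ be the standard basis vector indexed by the tuple $(G_{i(\sigma)})$, where $\sigma$ runs over the proper ancestors of $\nu$. Define

$$a^i_G=\bigoplus_{i(\nu)=i}(y^\nu_G,p^\nu_G)\otimes\chi^\nu_G,\qquad b^i_H=\bigoplus_{i(\nu)=i}(p^\nu_H,-y^\nu_H)\otimes\chi^\nu_H .$$

We have shown that

$$J_T(H)-J_T(G)=\sum_{i:\,G_i\ne H_i}\langle a^i_G,b^i_H\rangle.$$

For $G\in\mathcal G$ and $H\in\mathcal H$, consider the sequences

$$d_G=\big((J_T(G)/\sqrt{r_0})^m\big)_{m\ge0},\qquad d_H=\big((\sqrt{r_0}/J_T(H))^m\big)_{m\ge0}.$$

Their squared norms are at most $(1-1/r_0)^{-1}$, and their inner product is $J_T(H)/(J_T(H)-J_T(G))$. Hence $\phi^i_G=a^i_G\otimes d_G$ and $\psi^i_H=b^i_H\otimes d_H/J_T(H)$ satisfy (13). By (14),

$$\mathrm{Adv}\le\frac{Lr_0^{-1/2}}{1-1/r_0}=\frac L{\sqrt{r_0}-1/\sqrt{r_0}} .$$

This proves the first inequality. Squaring it gives the second. □

**Example 1 (Cont'd).** Fix $1\le m\le N$. Let $\mathcal G$ correspond to the sets $X$ of $m$ publishers and $\mathcal H$ to the sets $Y$ of $m-1$ publishers. Then

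$$W=\mathrm{Adv}=\sqrt{m(N-m+1)}.$$

This value of $\mathrm{Adv}$ is known [9, 13]. We verify the identity because we need it for $W$ as well.

Sum (13) over the pairs with $X=Y\cup\{i\}$. There are $m|\mathcal G|=(N-m+1)|\mathcal H|$ such pairs, and each vector $\phi^i_X$ or $\psi^i_Y$ occurs at most once. The Cauchy–Schwarz inequality gives $\mathrm{Adv}\ge\sqrt{m(N-m+1)}$.

Conversely, for a set $Z$ of size $m-1$, define the unit vector

$$\omega_Z=\sum_{S\subseteq Z}\Big(m\binom{m-1}{|S|}\Big)^{-1/2}\mathbf e_S,$$

where the $\mathbf e_S$ are orthonormal. The identity $\sum_{j=0}^l\binom lj\big/\binom{m-1}j=m/(m-l)$ gives $\langle\omega_Z,\omega_Y\rangle=1/(m-|Z\cap Y|)$. Set $\phi^i_X=\omega_{X\setminus\{i\}}$ for $i\in X$, set $\psi^i_Y=\omega_Y$ for $i\notin Y$, and let all other blocks be zero. Each $i\in X\setminus Y$ contributes $1/|X\setminus Y|$ to (13). Thus $W\le\sqrt{m(N-m+1)}$.

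Theorems 10 and 11 now give

$$\frac{\rho}{\big(1+\sqrt{m(N-m+1)}\big)^2}\le r\le2+\frac\rho{m(N-m+1)} .$$

For instance, a threefold drop in cost at $m=\lceil N/2\rceil$, regardless of who publishes, is possible up to $\epsilon$ of order $1/N$ and no further. The bound of [1] alone would permit it whenever $\epsilon\le1/\sqrt2$. ▷

Let $q$ be the bounded-error quantum query complexity of deciding whether a graph in $\mathcal G\cup\mathcal H$ belongs to $\mathcal G$, when a query at $i$ returns $G_i$. By [12, Theorem 1.1], which holds for all partial functions over finite alphabets, $q=\Theta(\mathrm{Adv})$ with absolute constants.

**Corollary 12.** *Suppose that, for each $i$, the number $|G_i|$ is the same for all graphs in $\mathcal G\cup\mathcal H$. Then $r=\Theta\big(1+1/(\epsilon q)^2\big)$, with absolute constants.*

**Proof.** Here $G_i\subseteq H_i$ means $G_i=H_i$. Given vectors satisfying (13), replace them by $\phi^i_G\otimes(1,\mathbf e_{G_i})$ and $\psi^i_H\otimes(1,-\mathbf e_{H_i})$. The inner products with $G_i=H_i$ become zero, the others are unchanged, and the squared norms double. Hence $\mathrm{Adv}\le W\le2\,\mathrm{Adv}$, and Theorem 10 applies. □

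**Example 2.** Let $N=2m$, with $m$ even. Each of the first $m$ subsystems reports to exactly one of the last $m$, and the last $m$ keep their own parameters private. Let $\mathcal G$ consist of the one-to-one assignments.

If $\mathcal H$ consists of the two-to-one assignments, we obtain the collision problem, for which $q=\Theta(m^{1/3})$. If $\mathcal H$ consists of all assignments that are not one-to-one, we obtain element distinctness, for which $q=\Theta(m^{2/3})$ [14–17]. The largest possible advantage of a balanced assignment is therefore, respectively,

$$r=\Theta\big(1+\epsilon^{-2}N^{-2/3}\big)\qquad\text{and}\qquad r=\Theta\big(1+\epsilon^{-2}N^{-4/3}\big).$$

▷

As the actuators weaken, the restrictions beyond monotonicity disappear.

**Corollary 13.** *Let $\mathcal F$ be any nonempty family of design graphs. Let $f:\mathcal F\to(0,\infty)$ satisfy $f(G)>f(H)$ whenever $G\subsetneq H$. Then $f$ is exactly the profile of an $\epsilon$-plant for some $\epsilon>0$.*

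**Proof.** Let $\mathcal P$ be the set of profiles of $\epsilon$-plants over all $\epsilon>0$. It is a nested union of convex cones, hence a convex cone, and it contains the nonnegative constants.

Split $\mathcal F$ into a nonempty upward-closed family $\mathcal G$ and its nonempty complement $\mathcal H$. Apply Lemma 9 with $\beta=\theta$ and $t=\sqrt\rho$, divide by $\rho$, and let $\epsilon\to0$. By Theorem 7, the indicator of $\mathcal H$ lies in the closure of $\mathcal P$. That closure thus contains every nonnegative nonincreasing function, so $f$ is one of its interior points. A convex set in a finite-dimensional space contains the interior of its closure. □

## 5 Optimality of the Constants

**Theorem 14.**

*(a) Suppose $\mathcal F$ contains the local and complete graphs. For every $\epsilon>0$ and every $\beta>\theta/2$, we have $\mathcal C(\epsilon)\not\subseteq\mathcal T(\beta)$.*

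*(b) For every $0<\gamma<1$, there are $N$, $\mathcal F$, and $\epsilon$ such that $\mathcal T(\gamma\theta)\not\subseteq\mathcal C(\epsilon)$.*

**Proof.** (a) We claim that every $f\in\mathcal T(\beta)$ satisfies

$$\max f\le\coth^2(2\beta)\,\min f.\tag{15}$$

Write $f$ in the form (7), with $c=\cosh\beta$ and $s=\sinh\beta$. The function $z\mapsto\min\{|a|^2:(z,a)\in\mathcal L\}$ is a quadratic form on a subspace and is infinite elsewhere. Diagonalize it in an orthonormal basis, with eigenvalues $m_l\in[0,\infty]$. Replacing every $C_i(G_i)$ by $\delta I$ turns (7) into

$$\sum_lw_l^2\,\frac{1+\delta m_l}{c^2+s^2\delta m_l},$$

where the fraction is $s^{-2}$ if $m_l=\infty$.

The choices $\delta=s^{-2}$ and $\delta=c^{-2}$ bound $f$ from above and below. For a finite eigenvalue $m$, the ratio of the corresponding fractions is

$$\frac{(s^2c^2+c^2m)(c^4+s^2m)}{s^2c^2(c^2+m)^2}.$$

The two factors in the numerator sum to $(c^2+s^2)(c^2+m)$. The ratio is therefore at most $(c^2+s^2)^2/(4s^2c^2)=\coth^2(2\beta)$, which proves (15).

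If $\beta>\theta/2$, this constant is smaller than $\rho$. But Corollary 8 gives a member of $\mathcal C(\epsilon)$ with maximum $\rho$ and minimum $1$.

(b) Use Example 1 with $m=1$, so that $W=\mathrm{Adv}=\sqrt N$. If $\mathcal T(\gamma\theta)\subseteq\mathcal C(\epsilon)$, then Lemma 9 with $t=1$ and Theorem 11 give

$$\frac{\coth^2(\gamma\theta)}{(1+\sqrt N)^2}\le2+\frac{\coth^2\theta}N .$$

Choose $N$ with $\gamma(1+\sqrt N)<\sqrt N$. The inequality then fails for all sufficiently small $\theta$. □

**Remark 2.** At $\beta=\theta/2$, the constant in (15) is exactly $1+1/\epsilon^2$. Theorem 6 thus contains the bound of [1] without loss.

## 6 Conclusion

For fully-actuated systems with independent random parameters and unrestricted dimensions, one semidefinite test describes the achievable cost profiles, up to closure and a factor of two in $\operatorname{arsinh}\epsilon$. When the recipients of a single subsystem vary, monotonicity and the bound of Farokhi and Johansson are the only restrictions. When many subsystems vary, much stronger restrictions hold, and the largest gap between two families of design graphs is determined up to absolute constants by a witness size. An exact description of $\mathcal C(\epsilon)$ remains open, as does the corresponding problem for subsystems of bounded dimension.
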